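# Combining Spatial and Temporal Logics: Undecidability with Binary Relations between Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gabelaia, Kontchakov, Kurucz, Wolter and Zakharyaschev proved that combining linear temporal logic with the spatial logic S4ᵤ leads to undecidability over ℕ, ℤ and finite flows of time. They asked whether this persists when spatial objects must be regular closed regions. We show that it does, already for RCC-8 extended by one binary relation, 'overlap with crossing boundaries,' with 'sometime' and 'always' applied to formulas and regions. Both components are NP-complete. Their combination is undecidable over every class of linear flows of unbounded size, with or without the finite state assumption. Over the Euclidean spaces ℝᵈ, d ≥ 1, the same holds for RCC-8 itself. Over arbitrary spaces, we show that the combination with RCC-8 is EXPSPACE-complete for finite flows, and for ℕ and ℤ under the finite state assumption.

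## 1. Introduction

Qualitative calculi of regions owe much of their popularity to their low complexity. The best known of them, RCC-8 (Randell, Cui, & Cohn, 1992), is NP-complete (Renz & Nebel, 1999). Wolter and Zakharyaschev (2000b) proposed to describe moving regions by applying the operators of linear temporal logic PTL both to spatial statements and to the regions themselves.

Gabelaia, Kontchakov, Kurucz, Wolter and Zakharyaschev (2005), henceforth GKKWZ, studied such combinations for the spatial languages

RCC-8 ⊂ BRCC-8 ⊂ RC ⊂ RCᵐᵃˣ ⊂ S4ᵤ.

Over finite flows of time, they obtained decidability up to RC and undecidability for S4ᵤ. Their undecidability proofs, which also cover ℕ and ℤ, use variables for arbitrary sets and nested closure operators. They left open the case of RCᵐᵃˣ, the largest of these languages to speak only of regions (Problem 3), and the case of dense time (Problem 4).

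*Our aim is to show that binary relations between regions suffice for undecidability, whether time is discrete or dense.* We follow the conventions of GKKWZ; in particular, regions may be empty.

- We split the RCC-8 relation 'partial overlap' according to whether the two boundaries cross wherever they meet. The resulting calculus is still NP-complete. With 'sometime' and 'always' on formulas and regions, it is undecidable over every class of flows of unbounded size. Together with a next-time version for Boolean region terms, this settles Problems 3 and 4.
- Over connected spaces, and over each ℝᵈ with d ≥ 1, these undecidability results hold without the new relation.
- Over arbitrary spaces, the same combination with plain RCC-8 is EXPSPACE-hard. This answers Problem 5 of GKKWZ, which asks whether PTL×RCC-8 is in PSPACE under the finite state assumption.

Related negative results use stronger spatial primitives; for a survey of the area, see (Kontchakov, Kurucz, Wolter, & Zakharyaschev, 2007). The undecidability of products of transitive modal logics (Gabelaia, Kurucz, Wolter, & Zakharyaschev, 2005) covers dense time with Aleksandrov spaces, but uses full S4. So do the results on dynamic topological logics of Konev, Kontchakov, Wolter and Zakharyaschev (2006). Lutz and Wolter (2006) use modalities that quantify over regions. Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev (2013) use a connectedness predicate and dimension at least two. Recent tractability results (Cohen-Solal, 2026) concern sequences of RCC-8 networks, without temporal operators on regions.

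Section 2 introduces the component logics. Section 3 states the results on their combinations, and Section 4 summarises them. The proofs are in the appendices.

## 2. Logics of Regions and Time

### 2.1 Logics of Regions

Let $T$ be a topological space with interior $\mathbb I$, closure $\mathbb C$ and boundary $\partial$. A *region* is a set $X=\mathbb{CI}X$. Ordered by inclusion, the regions form a complete Boolean algebra with

$$X+Y=X\cup Y,\qquad X\cdot Y=\mathbb C(\mathbb IX\cap\mathbb IY),\qquad -X=\mathbb C(T\setminus X).$$

Suprema and infima are given by $\mathbb{CI}\bigcup X_i$ and $\mathbb{CI}\bigcap X_i$. We write $X-Y$ for $X\cdot(-Y)$, and note that $\partial X=X\cap(-X)$. Two regions *overlap* if their interiors meet. If $X$ and $Y$ do not overlap, then $X\cap Y=\partial X\cap\partial Y$.

RCC-8 formulas are Boolean combinations of the following atoms and the converses of the last two:

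- $\mathsf{DC}(X,Y)$: $X\cap Y=\emptyset$;
- $\mathsf{EC}(X,Y)$: $X$ and $Y$ meet but do not overlap;
- $\mathsf{PO}(X,Y)$: they overlap and neither includes the other;
- $\mathsf{EQ}(X,Y)$: $X=Y$;
- $\mathsf{TPP}(X,Y)$: $X\subsetneq Y$ and $X\not\subseteq\mathbb IY$;
- $\mathsf{NTPP}(X,Y)$: $X\subsetneq Y$ and $X\subseteq\mathbb IY$.

In formulas, $X\subseteq Y$ abbreviates $\mathsf{EQ}\lor\mathsf{TPP}\lor\mathsf{NTPP}$, and $\mathsf{DR}$ ('do not overlap') abbreviates $\mathsf{DC}\lor\mathsf{EC}$. We write $X=\emptyset$ for $\mathsf{DC}(X,X)$. For a fresh $X$, this atom serves as a propositional variable.

BRCC-8 allows Boolean terms as arguments. RCᵐᵃˣ can test for emptiness any set built from Boolean terms by set-theoretic operations, $\mathbb I$ and $\mathbb C$. S4ᵤ does the same starting from arbitrary sets.

Egenhofer and Franzosa (1995) distinguish touching from crossing boundaries of planar regions. We use the following version for arbitrary spaces: $\mathsf{CR}(X,Y)$ holds if $\mathsf{PO}(X,Y)$ and

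$$\partial X\cap\partial Y\ \subseteq\ \mathbb C(\partial X\cap\mathbb IY)\cap\mathbb C(\partial X\setminus Y)\cap\mathbb C(\partial Y\cap\mathbb IX)\cap\mathbb C(\partial Y\setminus X).\tag{1}$$

Two partially overlapping discs satisfy $\mathsf{CR}$, whereas two polygons with a common boundary segment do not. Adding $\mathsf{CR}$ to RCC-8 and BRCC-8 gives RCC-8⋔ and BRCC-8⋔. Both are fragments of RCᵐᵃˣ.

Since $\mathbb IY$ is open and $X=\mathbb{CI}X$, we have $X\cap\mathbb IY\subseteq X\cdot Y$, and symmetrically. Under $\mathsf{CR}$, every remaining point of $X\cap Y$ lies in $\mathbb C(X\cap\mathbb IY)$. Hence

$$\mathsf{CR}(X,Y)\quad\text{implies}\quad X\cap Y=X\cdot Y.\tag{2}$$

Without time, the new relation does not increase complexity (see Appendix D.2):

**Theorem 2.1.** *Satisfiability of RCC-8⋔ formulas in arbitrary topological spaces is NP-complete.*

### 2.2 Temporal Logics

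A *flow of time* is a strict linear order. A class of flows is *unbounded* if, for each $m$, it contains a flow with at least $m$ points. The *standard classes* are the class of all flows, the class of finite flows, and each of ℕ, ℤ, ℚ and ℝ. All six are unbounded.

PTL has the strict operators 'until' and 'since.' They define $\bigcirc$ ('next'), $\Diamond$ ('sometime later') and $\Box$ ('always later'). The fragment PTL□ has only $\Diamond$, $\Box$ and their past versions. Over each standard class, PTL is PSPACE-complete and PTL□ is NP-complete (see GKKWZ, Theorems 2.5 and 2.6).

## 3. Combinations of Region Calculi and Temporal Logics

A *model* consists of a flow, a space, and a region $X(t)$ for each variable $X$ and moment $t$. Temporal operators act on region terms by

$$(\Diamond\varrho)(t)=\sup_{s>t}\varrho(s),\qquad(\Box\varrho)(t)=\inf_{s>t}\varrho(s),\qquad(\bigcirc\varrho)(t)=\varrho(t+1).$$

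The last value is empty if $t$ has no successor. On formulas, the operators have their usual meaning. For a spatial language L, there are three combinations:

- PTL×L allows all temporal operators, including $\Diamond$ and $\Box$, on formulas and terms;
- PTL□×L allows only those of PTL□;
- PTL∘L allows all of them on formulas, but only $\bigcirc$ on terms.

If L is RCC-8 or RCC-8⋔, terms contain no Boolean operations. If L is S4ᵤ, values are arbitrary sets, and suprema and infima are unions and intersections.

A model satisfies the *finite state assumption* (FSA) if every term takes finitely many values. This holds whenever every variable takes finitely many values, and so in all models over finite flows. Unless stated otherwise, all topological spaces are allowed.

### 3.1 Undecidable Logics over Arbitrary Spaces

Our main result strengthens Theorems 3.3 and 3.5–3.7 of GKKWZ.

**Theorem 3.1.** *The following satisfiability problems are undecidable, both with and without FSA:*

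(i) *PTL□×RCC-8⋔ over any unbounded class of flows;*

(ii) *PTL∘BRCC-8⋔ over ℕ, over ℤ, and over finite flows.*

The proof is in Appendix B. Crossing constraints allow the boundaries of three regions to determine the boundary of a fourth. Iterating this operation gives a sequence that cannot become periodic without becoming empty. Positions in the sequence then serve as the values of counters.

Since our languages are fragments of those in Problems 3 and 4, we obtain:

**Corollary 3.2.** *With or without FSA, the logics PTL□×RCᵐᵃˣ, PTL×RCᵐᵃˣ, PTL□×S4ᵤ and PTL×S4ᵤ are undecidable over every unbounded class of flows, and PTL∘RCᵐᵃˣ is undecidable over ℕ, ℤ and finite flows.*

The degree of undecidability depends on the models.

**Theorem 3.3.** *Satisfiability for each of PTL□×RCC-8⋔, PTL×RCᵐᵃˣ and PTL×S4ᵤ is*

(i) *$\Sigma^0_1$-complete with FSA, over each standard class;*

(ii) *$\Sigma^1_1$-complete without FSA, over ℕ and over ℤ;*

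(iii) *$\Pi^0_1$-complete without FSA, over ℚ and over the class of all flows.*

*For PTL∘BRCC-8⋔, claim* (ii) *holds, and claim* (i) *holds over ℕ, ℤ and finite flows.*

### 3.2 Undecidable Logics over Euclidean Spaces

Applications usually concern regions of ℝᵈ. Here the original eight relations are enough.

**Theorem 3.4.** *Fix a class of connected spaces that contains ℝᵈ for some $d\ge1$. In models based on these spaces, with or without FSA, satisfiability is undecidable for*

(i) *PTL□×RCC-8 over any unbounded class of flows;*

(ii) *PTL∘BRCC-8 over ℕ, over ℤ, and over finite flows.*

In particular, this applies to the real line. By contrast, PTL∘BRCC-8 is EXPSPACE-complete over arbitrary spaces and these flows (GKKWZ, Theorem 3.9). The proof, in Appendix C, lays a computation out in space and uses time to measure its counters.

### 3.3 Decidable Neighbours

The language of Theorem 3.1 (i) can be changed by dropping $\mathsf{CR}$, or by allowing only $\bigcirc$ on terms. Appendix D treats both cases over arbitrary spaces.

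**Theorem 3.5.** *PTL□×RCC-8 is EXPSPACE-hard over every unbounded class of flows, with or without FSA. Both PTL□×RCC-8 and PTL×RCC-8 are EXPSPACE-complete over finite flows, and over ℕ or ℤ with FSA.*

The lower bounds given by GKKWZ for these two logics were NP and PSPACE, respectively.

**Theorem 3.6.** *Without FSA, PTL∘RCC-8⋔ is PSPACE-complete over ℕ, over ℤ, and over finite flows.*

## 4. Conclusion

We have moved the known border of undecidability from S4ᵤ down to a nine-relation refinement of RCC-8 and, in Euclidean spaces, to RCC-8 itself. Table 1 shows the results for finite flows.

| L | spaces | PTL∘L | PTL□×L and PTL×L |
|---|---|---|---|
| RCC-8 | all | PSPACE (GKKWZ) | EXPSPACE (Thm. 3.5) |
| RCC-8⋔ | all | PSPACE (Thm. 3.6) | undecidable (Thm. 3.1) |
| BRCC-8 | all | EXPSPACE (GKKWZ) | EXPSPACE (GKKWZ) |
| BRCC-8⋔, RCᵐᵃˣ | all | undecidable (Thm. 3.1) | undecidable (Thm. 3.1) |
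| RCC-8 | ℝᵈ | not treated here | undecidable (Thm. 3.4) |
| BRCC-8 | ℝᵈ | undecidable (Thm. 3.4) | undecidable (Thm. 3.4) |

*Table 1: Satisfiability over finite flows. Complexity entries denote completeness.*

Our proofs leave two questions unanswered:

1. What is the exact degree of PTL□×RCC-8⋔ over the flow ℝ without FSA?
2. What are the exact degrees of the problems in Theorem 3.4?

## Appendix A. Region Programs

All our lower bounds use programs whose registers hold shrinking regions. Let $X_1,\dots,X_k$ be the *registers*, and let $X'_j$ denote the next value of $X_j$. A *sum* is a nonempty sum of symbols $X_j$ and $X'_j$. A *test* is a Boolean combination of RCC-8⋔ atoms whose arguments are sums, complements of sums, or *auxiliary variables*.

A *program* $\Pi$ has finitely many states, including an initial state $q_0$ and a final state $q_f$. It has finitely many transitions $(q,\theta,q')$, where $\theta$ is a test and $q\ne q_f$.

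A *run* in a space $T$ is a finite or infinite sequence $(q_n,\bar A_n)$ of states and $k$-tuples of regions, starting in $q_0$. For each step we require:

- $\bar A_{n+1}\subseteq\bar A_n$ componentwise;
- some transition $(q_n,\theta,q_{n+1})$ has $\theta$ true for $\bar X=\bar A_n$, $\bar X'=\bar A_{n+1}$ and some values of the auxiliary variables.

A run is *accepting* if it ends in $q_f$. It is *vanishing* if it is infinite and the values of each register have infimum $\emptyset$.

**Lemma A.1.** *From $\Pi$ one can construct in polynomial time a PTL□×RCC-8⋔ formula $\varphi_\Pi$, containing $\mathsf{CR}$ only if $\Pi$ does, with the following properties. In* (ii) *and* (iii)*, $T$ is assumed to have infinitely many regions.*

(i) *If $\varphi_\Pi$ has a model with space $T$, then $\Pi$ has an accepting or infinite run in a nonempty clopen subspace of $T$. If the model satisfies FSA, the registers take finitely many values in this run.*

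(ii) *If $\Pi$ has an accepting run in $T$, then $\varphi_\Pi$ has a model with FSA over $T$ and any flow with sufficiently many points.*

(iii) *If $\Pi$ has a vanishing run in $T$, then $\varphi_\Pi$ has a model over $T$ and any flow with an infinite ascending chain.*

(iv) *Suppose $\Pi$ has no accepting runs, and let $r$ be a state. One can add a conjunct to $\varphi_\Pi$ so that, over ℕ and ℤ, claims* (i) *and* (iii) *hold for runs visiting $r$ infinitely often.*

The proof draws on two earlier ideas. GKKWZ (Remark C.3) build Boolean operations from unions, and Hodkinson, Kontchakov, Kurucz, Wolter and Zakharyaschev (2003) use the second dimension to make up for the absence of $\bigcirc$.

**Proof.** We first modify $\Pi$. Add two registers $V_1,V_2$ and a new initial state, with one transition to the old initial state and the test

$$\mathsf{EQ}(V_2,-V_1)\land\mathsf{NTPP}(V_1,V_1+V_2)\land\mathsf{NTPP}(V_2,V_1+V_2).\tag{3}$$

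Also add all inclusions $X'_j\subseteq X_j$ to every test. Each run in (ii) or (iii) extends to the modified program: start with $V_1\ne\emptyset,T$ and $V_2=-V_1$, and then empty both registers.

Take two *banks* of symbols, $X^0_j$ and $X^1_j$. For $i\in\{0,1\}$, replace $X_j$ by $X^i_j$ and $X'_j$ by $X^{1-i}_j$ in each test $\theta$. Let $\sigma$ range over the resulting sums and all single symbols, and write $Y\in\sigma$ if the symbol $Y$ occurs in $\sigma$. Introduce region variables $p_\sigma$ and $c_\sigma$. Replace each argument $\sigma$ by $\Diamond p_\sigma$ and each argument $-\sigma$ by $c_\sigma$. Call the result $\theta^i$.

We also use a region variable $u$, region variables $k_{e,i}$ and $l_{e,i}$ for each transition $e$, and propositional variables $\mathsf{at}_{q,i}$. Put

$$\mathsf{test}=\bigvee_{q,i}\mathsf{at}_{q,i},\qquad\mathsf{wait}_{e,i}=\neg(\Diamond k_{e,i}\subseteq\Diamond l_{e,i}).$$

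Let $\chi$ be the conjunction of all instances of the following formulas, where $W$ is auxiliary and $e=(q,\theta,q')$:

$$(p_\sigma\subseteq\Box c_\sigma)\land\bigvee_{Y\in\sigma}(p_\sigma\subseteq p_Y),\tag{4}$$

$$\mathsf{test}\to(p_\sigma=\emptyset)\land\mathsf{DR}(c_\sigma,\Diamond p_\sigma)\land\bigwedge_{Y\in\sigma}(\Diamond p_Y\subseteq\Diamond p_\sigma),\tag{5}$$

$$\mathsf{test}\to(c_\sigma\subseteq\Diamond u),\qquad\mathsf{test}\to(W\subseteq\Diamond u),\tag{6}$$

$$\mathsf{at}_{q,i}\to\bigvee_{e=(q,\theta,q')}(\theta^i\land\mathsf{wait}_{e,i})\qquad(q\ne q_f),\tag{7}$$

$$(k_{e,i}\ne\emptyset)\to\mathsf{at}_{q',1-i},\tag{8}$$

$$\mathsf{wait}_{e,i}\to\bigwedge_j(p_{X^{1-i}_j}=\emptyset)\land\bigwedge_{(r,h)\ne(q,i)}\neg\mathsf{at}_{r,h}.\tag{9}$$

Define

$$\varphi_\Pi=\bigwedge_\sigma\mathsf{EQ}(\Diamond p_\sigma,\Diamond u)\land\Diamond\mathsf{at}_{q_0,0}\land\Box\chi.$$

(i) Let $\varphi_\Pi$ hold at $w$, and put $U=(\Diamond u)(w)$. Consider a moment $t>w$ at which $\mathsf{test}$ holds. By (4) and (5),

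$$(\Diamond p_\sigma)(t)=\sum_{Y\in\sigma}(\Diamond p_Y)(t).$$

The region $U$ is the supremum of the $p_\sigma(s)$ for $s>w$. Such a region lies in $c_\sigma(t)$ if $s<t$, is empty if $s=t$, and lies in $(\Diamond p_\sigma)(t)$ if $s>t$. With (5) and (6), this gives

$$c_\sigma(t)=U-(\Diamond p_\sigma)(t).$$

Thus, at $t$, the formula $\theta^i$ expresses $\theta$ for subregions of $U$, with complements relative to $U$.

Choose $t_0>w$ satisfying $\mathsf{at}_{q_0,0}$. Suppose $t_n$ satisfies $\mathsf{at}_{q_n,i}$, where $i=n\bmod2$. Let $\bar A_n$ consist of the regions $(\Diamond p_{X^i_j})(t_n)$. If $q_n=q_f$, stop.

Otherwise, (7) supplies $e=(q_n,\theta,q_{n+1})$ with $\theta^i\land\mathsf{wait}_{e,i}$ true at $t_n$. So there is $t_{n+1}>t_n$ with

$$k_{e,i}(t_{n+1})\not\subseteq(\Diamond l_{e,i})(t_n).$$

By (8), $\mathsf{at}_{q_{n+1},1-i}$ holds at $t_{n+1}$. Since $\Diamond l_{e,i}$ can only shrink, $\mathsf{wait}_{e,i}$ holds throughout $[t_n,t_{n+1})$. By (9) and (5), each $p_{X^{1-i}_j}$ is empty on $(t_n,t_{n+1}]$. Hence $\Diamond p_{X^{1-i}_j}$ has the same value at $t_n$ and $t_{n+1}$, and $\theta$ holds of $\bar A_n,\bar A_{n+1}$.

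At the first step, (3) gives $\emptyset\ne U=V_1+V_2\subseteq\mathbb IU$. So $U$ is clopen, and all predicates on its subregions have the same meaning in $U$ as in $T$. We have obtained a run in $U$. Its register values are values of finitely many terms, which proves the claim about FSA.

(ii), (iii) Choose an increasing sequence of moments that begins with $w$ and contains a moment $t_n$ for each member $(q_n,\bar A_n)$ of the run. The other chosen moments are *updates*, each of which resets one bank symbol. All symbols initially have the value $T$.

Before $t_0$, set the two banks to $\bar A_0$ and $\bar A_1$. Between $t_n$ and $t_{n+1}$, set bank $n\bmod2$ to $\bar A_{n+2}$. For a finite run, take the tuples beyond its end to consist of empty regions, and also perform the updates after the last $t_n$. A finite run needs only finitely many moments.

Let $\sigma(s)$ be the value of $\sigma$ after all updates up to and including $s$. If infinitely many updates precede $s$, let it be $\emptyset$. Put $u(s)=T$ and $c_\sigma(s)=-\sigma(s)$. At an update $s$, let $p_\sigma(s)$ be the previous value of $\sigma$ minus $\sigma(s)$; elsewhere let it be empty.

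The successive values of $\sigma$ decrease and have infimum $\emptyset$, because infima of decreasing sequences commute with finite sums in a complete Boolean algebra. Therefore $(\Diamond p_\sigma)(s)=\sigma(s)$. Only one symbol changes at a time, so (4) holds.

Make $\mathsf{at}_{q,i}$ true exactly at the $t_n$ with $(q,i)=(q_n,n\bmod2)$. Give the auxiliary variables their witnessing values at the $t_n$, and make them empty elsewhere. Then (5) and (6) hold.

An infinite Boolean algebra has a chain $K_0\supsetneq K_1\supsetneq\cdots$. If step $n$ uses $e$ and $i=n\bmod2$, put

$$l_{e,i}(t_n)=k_{e,i}(t_{n+1})=K_n.$$

Make these variables empty elsewhere. Then $\mathsf{wait}_{e,i}$ holds exactly on the intervals $[t_n,t_{n+1})$ for such $n$. This gives (7)–(9), so $\varphi_\Pi$ holds at $w$. For a finite run, every variable takes finitely many values.

(iv) Add $\Box\Diamond(\mathsf{at}_{r,0}\lor\mathsf{at}_{r,1})$. In ℕ and ℤ, the intervals $[t_n,t_{n+1})$ cover all moments from $t_0$ on. By (9), the new conjunct therefore holds exactly when $q_n=r$ infinitely often. ❑

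**Lemma A.2.** *For the flows ℕ and ℤ and for finite flows, Lemma A.1 also holds with PTL∘BRCC-8⋔ as the language.*

**Proof.** Add the inclusions $X'_j\subseteq X_j$ to the tests. Require $\mathsf{at}_{q_0}$ initially. From then on, require that at most one $\mathsf{at}_q$ holds and that, for $q\ne q_f$,

$$\mathsf{at}_q\to\bigvee_{(q,\theta,q')}\bigl(\theta[\bigcirc\bar X/\bar X']\land\bigcirc\mathsf{at}_{q'}\bigr).$$

Successive moments of a model form an accepting or infinite run. Conversely, such a run defines a model over any long enough flow among those listed. After an accepting run ends, make all $\mathsf{at}_q$ false and keep all values constant. For (iv), add $\Box\Diamond\mathsf{at}_r$. ❑

## Appendix B. Spatio-Temporal Logics with Crossing

A *two-counter machine* starts with both counters at zero. A transition increments a counter, decrements a positive counter, or checks that a counter is zero. There are an accepting and a rejecting state, neither with outgoing transitions. We use two known facts.

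- For deterministic machines, acceptance is $\Sigma^0_1$-hard and non-termination is $\Pi^0_1$-hard. Moreover, no decidable set contains all accepting machines and no rejecting one. These follow from the corresponding facts for Turing machines by the simulation of Minsky (1967).
- For nondeterministic machines, the existence of a computation visiting a given state infinitely often is $\Sigma^1_1$-hard (Alur & Henzinger, 1994).

### B.1 An Operation on Boundaries

Below, $F$ and $G$ are auxiliary variables, chosen afresh at each use. Put

$$\mathsf{Meet}(P,Q;R)=(P\subseteq F\subseteq P+R)\land(Q\subseteq G\subseteq-P)\land\mathsf{CR}(F,G).$$

By (2), this test implies

$$P\cap Q\subseteq F\cap G=F\cdot G\subseteq(P+R)-P\subseteq R.\tag{10}$$

Let $\mathsf{Step}(A,B,D,E)$ say that no two of its four arguments overlap, and that

$$\mathsf{Meet}(A,B;D+E)\land\mathsf{Meet}(E,-(E+A);A)\land\mathsf{Meet}(E,-(E+B);B),\tag{11}$$

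$$(E\subseteq F\subseteq E+D)\land(D\subseteq G\subseteq-B)\land\mathsf{CR}(F,G).\tag{12}$$

**Lemma B.1.** *In every space, $\mathsf{Step}(A,B,D,E)$ implies*

$$\partial E=\mathbb C\bigl((\partial A\cap\partial B)\setminus\partial D\bigr).$$

**Proof.** We have $-E\subseteq A\cup-(E+A)$, so (10) and (11) give $\partial E\subseteq A$. Similarly, $\partial E\subseteq B$. Also $A\cap B\subseteq D\cup E$. As no two of the four regions overlap, it follows that

$$(\partial A\cap\partial B)\setminus\partial D=(A\cap B)\setminus D=\partial E\setminus D.$$

It remains to show that every $z\in\partial E\cap D$ lies in $\mathbb C(\partial E\setminus D)$. Take $F,G$ from (12). The point $z$ belongs to $F$, $G$ and $B$. Neither $F$ nor $G$ overlaps $B$, so $z\in\partial F\cap\partial G$. By (1),

$$z\in\mathbb C(\partial F\setminus G)\subseteq\mathbb C(\partial F\setminus D).$$

Finally, $F$ and $E$ agree on the open complement of $D$, so $\partial F\setminus D=\partial E\setminus D$. ❑

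We next construct a space in which this operation can be iterated forever. It is built on the Rieger–Nishimura ladder from intuitionistic logic (Nishimura, 1960).

**Lemma B.2.** *There are a space and regions $L_0,L_1,\dots$ in it such that, for all $n$:*

(i) *$\mathsf{Step}(L_n,L_{n+1},L_{n+2},L_{n+3})$ holds for suitable auxiliary values;*

(ii) *the sequence $L_n,L_{n+4},L_{n+8},\dots$ decreases and has infimum $\emptyset$;*

(iii) *some region contained in $L_n$ meets $-L_n$ and is disjoint from every $L_m$ with $m>n$.*

**Proof.** Order ℕ by putting $n\preceq m$ if $n=m$ or $n\le m-2$. For each $m\in\mathbb N$ and $c\in\mathbb Z/4$, take a separate copy $H_{m,c}$ of the Euclidean plane. The space $S$ consists of ℕ and these planes. Put

$$O_m=\bigcup_{n\preceq m}\Bigl(\{n\}\cup\bigcup_cH_{n,c}\Bigr).$$

A set is open if its trace on each plane is open and it includes $O_m$ whenever it contains $m$. Thus $m\in\mathbb CZ$ iff $Z$ meets $O_m$.

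The planes are open and their union is dense. A region of $S$ is therefore specified by choosing a region in each plane, and Boolean operations are computed plane by plane. A region contains $m$ iff it meets a plane in $O_m$.

Let $d_n=\{m:n\preceq m\}=\{n,n+2,n+3,\dots\}$. Let $L_n$ be full on the planes $H_{m,n}$ with $m\in d_n$, and empty on the others. Here second indices are read modulo 4. Then $L_n\cap\mathbb N=\partial L_n=d_n$. Claim (ii) holds because $d_{n+4}\subseteq d_n$ and each plane is eventually omitted.

For (i), write $A,B,D,E$ for $L_n,\dots,L_{n+3}$. No two of them share a plane. Moreover,

$$d_{n+3}\subseteq d_n\cap d_{n+1}\subseteq d_{n+2}\cup d_{n+3}.$$

Hence, in each instance $\mathsf{Meet}(P,Q;R)$ of (11), we have $P\cap Q\subseteq R\ne\emptyset$. The regions $P,Q,R$ are full or empty on each plane, and no two share a plane.

Obtain $F$ from $P$ by adding the right half of each plane of $R$. Obtain $G$ from $Q$ by adding the upper half of each such plane. The required inclusions and $\mathsf{PO}(F,G)$ are immediate. A common boundary point of $F$ and $G$ is either the origin of a plane of $R$ or a number $m\in F\cap G\subseteq R$. In both cases, each of its neighbourhoods meets all four open half-axes of a plane of $R$. This proves (1).

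For (12), put $J=d_{n+2}\cap d_{n+3}$. For every $m\in J$, add to $E$ a closed half of $H_{m,n+2}$, and add to $D$ closed halves of $H_{m,n+3}$ and $H_{m,n}$. Call the results $F$ and $G$, respectively. The inclusions in (12) and $\mathsf{PO}(F,G)$ hold.

We have $F\cap\mathbb N=d_{n+3}$ and $G\cap\mathbb N=d_{n+2}$. No plane contains boundary points of both regions, so $\partial F\cap\partial G=J$. For $m\in J$, the set $O_m$ meets

- $\partial F\cap\mathbb IG$, in $H_{m,n+2}$;
- $\partial G\cap\mathbb IF$, in $H_{m,n+3}$;
- $\partial G\setminus F$, in $H_{m,n}$;
- $\partial F\setminus G$, at the point $n+3$.

Thus $\mathsf{CR}(F,G)$ holds.

To obtain (iii), replace $S$ by the topological sum of its open subspaces $O_m$. The natural map onto $S$ is continuous and open. Taking preimages therefore commutes with the set-theoretic operations, $\mathbb I$ and $\mathbb C$, and preserves nonemptiness. So (i) and (ii) hold for the preimages of the $L_n$. The part of $L_n$ in the summand $O_n$ contains the boundary point $n$, and this summand misses every $L_m$ with $m>n$. ❑

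### B.2 Simulating Counters

A *pointer* $Z$ is a quadruple of registers $Z_0,\dots,Z_3$. We write $Z_4,\dots,Z_7$ for their next values. For pointers $Y,Z$, define

$$\mathsf{Advance}(Z)=\neg\mathsf{DC}(Z_7,-Z_7)\land\bigwedge_{j=1}^4\mathsf{Step}(Z_j,Z_{j+1},Z_{j+2},Z_{j+3}),$$

$$\mathsf{Same}(Y,Z)=\bigwedge_{j=0}^3\mathsf{EQ}(Y_j,Z_j),$$

$$\mathsf{Less}(Y,Z)=(F\subseteq Y_0)\land\neg\mathsf{DC}(F,-Y_0)\land\mathsf{DC}(F,Z_0).$$

Note that $\mathsf{Less}(Y,Z)$ implies $\partial Y_0\ne\partial Z_0$.

Let $M$ be a two-counter machine. By inserting dummy transitions, we may assume that each infinite computation increments and decrements both counters infinitely often. Like Hampson and Kurucz (2015), we record increments and decrements separately.

The program $\Pi_M$ has two pointers $Y^c,Z^c$ for each counter $c$. Its states are those of $M$ and a new initial state, and $q_f$ is the accepting state. The first transition checks $\mathsf{Same}$ for all pairs of pointers and enters the initial state of $M$. The transitions of $M$ receive the following tests:

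- increment of $c$: $\mathsf{Advance}(Z^c)$;
- decrement of $c$: $\mathsf{Less}(Y^c,Z^c)\land\mathsf{Advance}(Y^c)$;
- zero check on $c$: $\mathsf{Same}(Y^c,Z^c)$.

Every test also says that the pointers it does not advance are unchanged.

**Lemma B.3.** (i) *After its first step, every run of $\Pi_M$ in any space follows a computation of $M$. In an infinite run, the registers take infinitely many values.*

(ii) *Every computation of $M$ is followed by a run in the space of Lemma B.2. If the computation is infinite, this run is vanishing.*

**Proof.** (i) Let $e_0,\dots,e_3$ be the common initial boundaries of the pointers. Put

$$e_{j+3}=\mathbb C\bigl((e_j\cap e_{j+1})\setminus e_{j+2}\bigr)\qquad(j\ge1).\tag{13}$$

The *index* of a pointer is the number of times it has advanced. By Lemma B.1, a pointer of index $a$ has boundaries $\bar e_a=(e_{4a},\dots,e_{4a+3})$. If $a>0$, then $e_{4a+3}\ne\emptyset$.

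We claim that $\bar e_a\ne\bar e_b$ whenever $a<b$ and index $b$ is reached. Otherwise $(e_j)_{j>4a}$ has period $p=4(b-a)$. Since $e_{j+3}\subseteq e_j\cap e_{j+1}$, for all $j\ge4a+2$ we obtain

$$e_j=e_{j+2p}\subseteq e_{j+2}\subseteq e_j,\qquad e_j=e_{j+3p}\subseteq e_{j+3}\subseteq e_j.$$

From $4a+2$ on, the sequence has periods 2 and 3, and so is constant. By (13), its value is $\emptyset$. This contradicts $e_{4b+3}\ne\emptyset$.

Thus $\mathsf{Same}$ implies equal indices, while $\mathsf{Less}$ implies different indices. By induction along the run, the index of $Z^c$ minus that of $Y^c$ is nonnegative and behaves as counter $c$. In an infinite run the indices are unbounded, so the claim gives infinitely many values.

(ii) Give a pointer of index $a$ the value $(L_{4a},\dots,L_{4a+3})$. Lemma B.2 (i) and (iii) supply the witnesses for the tests. By Lemma B.2 (ii), the registers shrink. In an infinite computation all four indices tend to infinity, so the run is vanishing. ❑

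**Proof of Theorem 3.1.** Let $M$ be deterministic. If $M$ accepts, Lemmas B.3 (ii) and A.1 (ii) show that $\varphi_{\Pi_M}$ has a model with FSA over a flow in the given class. If $M$ rejects, then $\Pi_M$ has no accepting or infinite run in any space. By Lemma A.1 (i), $\varphi_{\Pi_M}$ then has no model at all.

A decision procedure, with or without FSA, would thus separate accepting from rejecting machines. This proves (i). For (ii), use Lemma A.2. ❑

**Proof of Theorem 3.3.** *Lower bounds.* By Lemmas A.1 and B.3, $\varphi_{\Pi_M}$ is satisfiable with FSA iff $M$ accepts. This gives (i).

Now let the accepting state be unreachable. Then $\varphi_{\Pi_M}$ is satisfiable over ℚ, or over some flow, iff $M$ has an infinite computation. This gives (iii). With the conjunct of Lemma A.1 (iv), it is satisfiable over ℕ, or over ℤ, iff some computation visits $r$ infinitely often. This gives (ii). Lemma A.2 gives the bounds for PTL∘BRCC-8⋔.

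*Upper bounds.* It suffices to consider PTL×S4ᵤ. A formula is satisfiable with FSA iff it is satisfiable over the same flow and a finite space (GKKWZ, Proposition 3.4). For a fixed finite space, it translates into PTL, with one proposition for each point and spatial variable. PTL is decidable over each standard class, so enumerating finite spaces gives (i).

For the other cases, view a model as a first-order structure with three sorts: moments, points and members of a base for the topology. Linearity, the base axioms and the truth of the given formula are expressed by one first-order sentence. Its satisfiability is a $\Pi^0_1$ condition. For ℚ, add the axioms of dense order without endpoints and apply the Löwenheim–Skolem theorem. For ℕ or ℤ, the same theorem reduces satisfiability to the existence of a countable model with that time sort, which is a $\Sigma^1_1$ condition. ❑

## Appendix C. Spatio-Temporal Logics over Connected Spaces

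Connectedness can force a chain of touching regions that represents a computation. This idea underlies the lower bounds of Wolter and Zakharyaschev (2000a) and of Kontchakov, Pratt-Hartmann, Wolter and Zakharyaschev (2010). We use time to remove the bound on the size of configurations.

**Proof of Theorem 3.4.** Let $M$ be a deterministic two-counter machine. Add a third counter that increases at every step. A *configuration* is any tuple $c=(q,n_1,n_2,n_3)$, and $c_0$ is the initial one.

Let $[n]$ record $n\bmod3$ and whether $n=0$. The *type* of $c$ is $\tau(c)=(q,[n_1],[n_2],[n_3])$. Two types are *adjacent* if they are equal or are, in some order, the types of the two ends of a step. We have:

(∗) If $c,c'$ have adjacent types and their corresponding counters differ by at most 1, then $c=c'$ or one is the successor of the other.

Indeed, the type determines which transition applies, and residues modulo 3 determine any difference in $\{-1,0,1\}$.

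The program has a register $S_\tau$ for each type, and registers $X_1,X_2,X_3$. Let $S_{j,[n]}$ be the sum of the $S_\tau$ whose entry for counter $j$ is $[n]$. Let $S_{\rm acc}$ be the sum of those with the accepting state. The program states are the four classes $[n]$, with $[0]$ initial, and $q_f$. The transition from $[n]$ to $[n+1]$ has the following test:

(a) the $S_\tau$ are unchanged, no two overlap, those of non-adjacent types are disjoint, and $S_{\tau(c_0)}$ and $S_{\rm acc}$ are nonempty;

(b) $X_j\subseteq X'_j+S_{j,[n]}$ and $\mathsf{DC}(X'_j,-X_j)$, for all $j$;

(c) if $n=0$, then $-X_j=\emptyset$ and $\mathsf{DR}(X'_j,S_{j,[0]})$, for all $j$.

There is also a transition from $[n]$ to $q_f$, with the same test and the requirement that all $X'_j$ be empty. The relation $\mathsf{CR}$ does not occur.

*Suppose $M$ accepts*, with computation $c_0,\dots,c_h$. Cut ℝᵈ by $h$ parallel hyperplanes into $h+1$ closed slabs, labelled in order by these configurations. Let $S_\tau$ be the union of the slabs of type $\tau$. At step $n$, let $X_j$ be the union of the slabs whose counter $j$ is at least $n$. This gives an accepting run.

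*Suppose $M$ rejects.* We show that there is no accepting or infinite run in a connected space $T$. Assume there is one. Let $X^n_j$ be the successive values of $X_j$, continued by $\emptyset$ if the run ends. Put $D^n_j=X^n_j-X^{n+1}_j$. By (b), $D^n_j\subseteq S_{j,[n]}$ and $D^n_j\cap X^{n+2}_j=\emptyset$. Define

$$\mathrm{cell}(c)=S_{\tau(c)}\cdot D^{n_1}_1\cdot D^{n_2}_2\cdot D^{n_3}_3.$$

By (a) and (c), $\mathrm{cell}(c_0)=S_{\tau(c_0)}\ne\emptyset$. If two cells meet, their configurations satisfy the hypothesis of (∗).

For all $m$ and $j$, we have $T=X^m_j+\sum_{n<m}D^n_j$. Multiply these three equations. Since distinct $S_\tau$ do not overlap, we see that $T$ is covered by $X^m_1,X^m_2,X^m_3$ and the finitely many cells with all counters below $m$.

Let $c_h$ be the last configuration of the rejecting computation. Let $\Gamma$ be the set of configurations from which $c_h$ is reachable. The third counter bounds the length of any path into $c_h$, so $\Gamma$ is finite. It contains $c_0$ and no accepting configuration. It is closed under predecessors and, by determinism, under successors.

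Put $Z=\bigcup_{c\in\Gamma}\mathrm{cell}(c)$, and choose $m$ exceeding every counter in $\Gamma$ by at least 2. The nonempty closed set $Z$ misses each $X^m_j$. By (∗), it also misses the cell of every configuration outside $\Gamma$. Its complement is therefore a finite union of closed sets, and connectedness gives $Z=T$. But $Z$ does not overlap the nonempty region $S_{\rm acc}$, a contradiction.

The only nonempty clopen subspace of a connected space is the space itself. So Lemmas A.1 and A.2 give formulas that are satisfiable in ℝᵈ with FSA if $M$ accepts, and in no connected space if $M$ rejects. Undecidability follows as in the proof of Theorem 3.1. ❑

## Appendix D. Complexity Bounds

### D.1 Lower Bound for PTL□×RCC-8

**Proof of Theorem 3.5.** The upper bounds follow from Theorem 3.12 of GKKWZ: PTL×BRCC-8 is in EXPSPACE over finite flows, and over ℕ and ℤ with FSA.

For the lower bound, fix a deterministic Turing machine that decides an EXPSPACE-complete language. On a given input, let it use fewer than $2^m$ cells, where $m\ge2$ is polynomial in the input length. Write each configuration as a separator followed by $2^m$ cells, and concatenate the configurations into $s_0s_1\cdots$. For $t\ge2^m+2$, the symbol $s_t$ is a fixed function of

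$$s_{t-2^m-2},\quad s_{t-2^m-1},\quad s_{t-2^m}.$$

The earlier symbols are determined by the input. We construct a program of polynomial size, without $\mathsf{CR}$, that generates this sequence.

A program can store a bit as the truth value of $\mathsf{EQ}(Y,Z)$ for two dedicated registers. In the discrete space ℕ, any sequence of bits can be realised: at step $t$, take $Y=[2t,\infty)$ and let $Z$ be $Y$ or $[2t+1,\infty)$. After an initialising transition, our program stores the bits $b_m,\dots,b_0$ of the step number modulo $2^{m+1}$, an overflow flag, and the last two symbols read. It remains to retrieve at step $t+2^m$ a symbol written at step $t$.

Use constant, pairwise non-overlapping registers $S_a$ for the symbols $a$. For $0\le j\le m$, use constant complementary registers $B_{j,0},B_{j,1}$. Add registers $E_0,\dots,E_{m+1}$. Every step tests, for $j\le m$,

$$E'_{j+1}\subseteq E'_j\subseteq E'_{j+1}+B_{j,1-b_j},\qquad E_j\subseteq E'_j+B_{j,b_j}.$$

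Since $E'_j\subseteq E_j$, these conditions are equivalent to

$$E'_j=E'_{j+1}+E_j\cdot B_{j,1-b_j}.\tag{14}$$

Let $a_j$ be bit $j$ of $t+2^m$; thus $a_m=1-b_m$, and $a_j=b_j$ for $j<m$. To *write* a symbol $a$ at step $t$, require an auxiliary region $W\ne\emptyset$ with

$$W\subseteq S_a,\qquad W\subseteq E_m,\qquad\mathsf{DR}(W,E'_{m+1}),\qquad W\subseteq B_{j,a_j}\quad(j\le m).$$

To *read* $a$, require $E_0\subseteq E'_0+S_a$.

Put $t_{m+1}=t$. For $j\le m$, let $t_j$ be $t+2^m$ with its lowest $j$ bits cleared. Then

$$t<t_m\le\dots\le t_0=t+2^m,$$

and $t_j$ is the first number $\ge t_{j+1}$ whose bit $j$ is $a_j$.

Let $E^s_j$ be the value of $E_j$ before step $s$. We claim that, for $s>t$, the region $W$ lies in $E^s_j$ if $s\le t_j$, and does not overlap it otherwise. We use downward induction on $j$. The case $j=m+1$ follows from the writing test.

For $j\le m$, the region $W$ lies in $E_j$ up to step $t_{j+1}$. This follows from the writing test if $j=m$, and from (14) and the induction hypothesis otherwise. From that step on, $E'_{j+1}$ does not overlap $W$. So (14) keeps $W$ in $E_j$ while $b_j\ne a_j$, and removes it at step $t_j$. This proves the claim.

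If $a$ is read at step $t_0$, the claim gives $W\subseteq S_a$. Hence $a$ is the symbol written at step $t$.

At step $t$, the program reads a symbol if $t\ge2^m$, computes $s_t$, and writes it. It enters $q_f$ if $s_t$ contains the accepting state, and has no move if $s_t$ contains the rejecting state. On a rejected input, it therefore has no accepting or infinite run in any space.

On an accepted input, use the discrete space ℕ, with $W=\{t\}$ at step $t$ and

$$S_a=\{t:s_t=a\},\qquad B_{j,b}=\{t:\text{bit }j\text{ of }t+2^m\text{ is }b\},\qquad E^s_j=\{t:t_j\ge s\}.$$

The description of $t_j$ above gives (14). At step $s\ge2^m$, exactly the point $s-2^m$ leaves $E_0$. So this is an accepting run, and Lemma A.1 completes the reduction. ❑

### D.2 Upper Bounds for RCC-8⋔ and PTL∘RCC-8⋔

Both bounds rest on the fact that crossing can be prescribed freely on partially overlapping pairs. We use the forks of Wolter and Zakharyaschev (2000a).

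**Lemma D.1.** *Let $\mathcal R$ be a set of regions of $T$, and $\Gamma$ a symmetric set of pairs from $\mathcal R$ satisfying $\mathsf{PO}$. In some space there are regions $A^*$, for $A\in\mathcal R$, that stand in the same RCC-8 relations and satisfy $\mathsf{CR}(A^*,B^*)$ iff $(A,B)\in\Gamma$.*

**Proof.** For $M\subseteq\mathcal R$, let ${\uparrow}M$ consist of the members of $\mathcal R$ that include a member of $M$. A *label* is a set $\Lambda={\uparrow}\Lambda$ of nonempty, pairwise overlapping regions. For a set $M$ of minimal members of $\Lambda$, the fork $f(\Lambda,M)$ is a point below two leaves labelled $\Lambda$ and $\Lambda\setminus M$.

For each $z\in T$, take a root $z$ and put $\Lambda_z=\{A:z\in\mathbb IA\}$. Above this root, place separate copies of

- $f(\Lambda_z,\emptyset)$;
- $f(\Lambda_z\cup{\uparrow}\{A,B\},\{A\})$, whenever $z\in\partial A\cap\partial B$ and either $A=B$ or $(A,B)\in\Gamma$.

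These forks are well defined: a member of $\Lambda_z$ overlaps every region containing $z$, and is not included in $A$ when $z\in\partial A$. For each $\mathsf{PO}$-pair $(A,B)\notin\Gamma$, add a disjoint fork $f({\uparrow}\{A,B\},\{A,B\})$.

Let the open sets be the upward closed sets. Let $A^*$ be the closure of the set of leaves whose labels contain $A$. A point is in $A^*$ iff some leaf at or above it has such a label, and in $\mathbb IA^*$ iff all of them do. In particular, a root $z$ is in $A^*$ iff $z\in A$, and in $\mathbb IA^*$ iff $z\in\mathbb IA$.

The RCC-8 relations are determined by disjointness, non-overlap, inclusion and, for $A\ne B$, the condition $A\subseteq\mathbb IB$. The roots reproduce all failures of these conditions and create no new ones. Any other point belongs to exactly the regions of some label, and lies on the boundaries only of minimal members of that label. So it creates no new failure either.

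If $(A,B)\in\Gamma$, all common boundary points of $A^*$ and $B^*$ are roots. Above such a root, the forks for $(A,B)$, $(A,A)$, $(B,A)$ and $(B,B)$ supply the four witnesses in (1). For any other $\mathsf{PO}$-pair, its disjoint fork violates (1). ❑

**Proof of Theorem 2.1.** Replace each atom $\mathsf{CR}(X,Y)$ by a propositional variable $\mathsf{cr}(X,Y)$. For all region variables $X,Y,Z$ of the given formula, add

$$\mathsf{cr}(X,Y)\to\mathsf{PO}(X,Y)\land\mathsf{cr}(Y,X),\qquad\mathsf{cr}(X,Y)\land\mathsf{EQ}(X,Z)\to\mathsf{cr}(Z,Y).\tag{15}$$

By Lemma D.1, this is a polynomial reduction to RCC-8 satisfiability. The lower bound is inherited from RCC-8. ❑

**Proof of Theorem 3.6.** Let $d\ge1$ bound the nesting of $\bigcirc$ in terms. Introduce $\mathsf{cr}(\varrho,\varrho')$ for all pairs of terms $\bigcirc^aX$ with $a\le d$, and replace the $\mathsf{CR}$-atoms as before. At all moments, require (15) for these terms and, for $\varrho,\varrho'$ of depth below $d$,

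$$\mathsf{cr}(\bigcirc\varrho,\bigcirc\varrho')\leftrightarrow\bigcirc\mathsf{cr}(\varrho,\varrho').\tag{16}$$

The result is a PTL∘RCC-8 formula of polynomial size, which is satisfiable if the original formula is.

Conversely, take a model of the new formula. Call a pair $(X,t)$ a *name* of the region $X(t)$. Two names are *near* if their times differ by at most $d$. For each name $\nu$ of a nonempty region, add an isolated point to the space. Put it into the value of $\nu$ and of every name reachable from $\nu$ by a chain of inclusions between near names.

This preserves the RCC-8 relations between near names. Indeed, their inclusions are respected, and any two regions receiving the same point already overlapped. Moreover, any two names of the same nonempty region are now joined by a chain of near names of that region.

Suppose nonempty regions $A,B$ are both named in $[t,t+d]$ and in $[t',t'+d]$, where $t<t'$. By the chain property, both are named in $[s+1,s+d]$ whenever $t\le s<t'$. So (15) and (16) give the pair the same $\mathsf{cr}$-value at $t$ and at $t'$. Apply Lemma D.1 to the set of all values of terms, with $\Gamma$ consisting of the pairs whose $\mathsf{cr}$-value is true. This gives a model of the original formula over the same flow.

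The theorem follows, since PTL∘RCC-8 is PSPACE-complete over ℕ, ℤ and finite flows (GKKWZ, Theorem 3.8). ❑

## References

Alur, R., & Henzinger, T. (1994). A really temporal logic. *Journal of the ACM*, 41(1).

Cohen-Solal, Q. (2026). Tractable fragments of topological temporal sequences of constant-size moving regions. arXiv:2612.23274.

Egenhofer, M., & Franzosa, R. (1995). On the equivalence of topological relations. *International Journal of Geographical Information Systems*, 9, 133–152.

Gabelaia, D., Kontchakov, R., Kurucz, A., Wolter, F., & Zakharyaschev, M. (2005). Combining spatial and temporal logics: Expressiveness vs. complexity. *Journal of Artificial Intelligence Research*, 23, 167–243. arXiv:1110.2726.

Gabelaia, D., Kurucz, A., Wolter, F., & Zakharyaschev, M. (2005). Products of 'transitive' modal logics. *Journal of Symbolic Logic*, 70, 993–1021.

Hampson, C., & Kurucz, A. (2015). Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. *ACM Transactions on Computational Logic*, 16(3).

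Hodkinson, I., Kontchakov, R., Kurucz, A., Wolter, F., & Zakharyaschev, M. (2003). On the computational complexity of decidable fragments of first-order linear temporal logics. In *Proceedings of TIME-ICTL 2003*.

Konev, B., Kontchakov, R., Wolter, F., & Zakharyaschev, M. (2006). On dynamic topological and metric logics. *Studia Logica*, 84, 129–160.

Kontchakov, R., Kurucz, A., Wolter, F., & Zakharyaschev, M. (2007). Spatial logic + temporal logic = ? In *Handbook of Spatial Logics*, pp. 497–564. Springer.

Kontchakov, R., Nenov, Y., Pratt-Hartmann, I., & Zakharyaschev, M. (2013). Topological logics with connectedness over Euclidean spaces. *ACM Transactions on Computational Logic*, 14(2).

Kontchakov, R., Pratt-Hartmann, I., Wolter, F., & Zakharyaschev, M. (2010). Spatial logics with connectedness predicates. *Logical Methods in Computer Science*, 6(3:7).

Lutz, C., & Wolter, F. (2006). Modal logics of topological relations. *Logical Methods in Computer Science*, 2(2).

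Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Nishimura, I. (1960). On formulas of one variable in intuitionistic propositional calculus. *Journal of Symbolic Logic*, 25, 327–331.

Randell, D., Cui, Z., & Cohn, A. (1992). A spatial logic based on regions and connection. In *Proceedings of KR 1992*.

Renz, J., & Nebel, B. (1999). On the complexity of qualitative spatial reasoning. *Artificial Intelligence*, 108, 69–123.

Wolter, F., & Zakharyaschev, M. (2000a). Spatial reasoning in RCC-8 with Boolean region terms. In *Proceedings of ECAI 2000*.

Wolter, F., & Zakharyaschev, M. (2000b). Spatio-temporal representation and reasoning based on RCC-8. In *Proceedings of KR 2000*.
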